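# A Short Proof of the Hierarchy of Lower Bounds for Hitting Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A hitting set of a family of sets contains at least one element from each of them. Branch-and-bound solvers for finding a smallest one depend on lower bounds for its size. Bläsius, Friedrich, Stangl, and Weyand compared five such bounds and characterized their dominance relations. We give a simpler proof of this characterization. The only non-trivial dominance reduces to a one-line estimate, and all separations follow from two fixed graphs: a tree with eight edges and a disjoint union of five cliques. The proof also shows that every dominance is strict and that the characterization already holds for vertex cover.

## 1 Introduction

Hitting set is one of Karp's NP-complete problems [5]. Solving it exactly in practice is an active topic and was a task in the PACE 2025 challenge [4]. A branch-and-bound solver evaluates lower bounds throughout its search, so it is useful to know when one bound is always at least as good as another.

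Two kinds of bounds are classical. One counts pairwise disjoint sets. The other adds up the largest degrees, as Slater [6] did for dominating set; see also Gentner and Rautenbach [3]. Bläsius, Friedrich, Stangl, and Weyand [1] studied five bounds built from these ideas while engineering their solver. Their main theoretical result [1, Lemmas 2.1 and 2.2] says which pairs of bounds are ordered and which are incomparable.

Their proof, the only earlier one we are aware of, has two substantial steps. To compare the sum-degree and efficiency bounds, it builds a partition of the edges in rounds, padding the parts to prescribed sizes while maintaining a degree invariant. To separate the efficiency bound from the two packing-based bounds, it uses a two-parameter family of hypergraphs with three types of edges. It then classifies the packings in this family and treats large and small packings separately, for sufficiently large instances.

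In this paper, we replace both steps. Instead of building the partition, we assign each edge to a vertex of highest degree in it. What remains is the standard estimate behind Dantzig's greedy rule for fractional knapsack [2], which we write out in full. Instead of the hypergraph family, we use two ordinary graphs, and a single count handles all packings. Two instances is the least number that can show any incomparability.

Some ingredients are shared with [1]. The three immediate dominances are argued essentially as they are there. That paper also uses an odd clique, the triangle, to defeat the packing bound, and its hypergraph family also combines regions of high and low degree. We use none of its results as a black box.

Section 2 defines the bounds and proves the dominances (Lemma 2.1), the separations (Lemma 2.2), and the resulting characterization (Theorem 2.3).

## 2 Basic Building Blocks

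We first fix notation and then turn to the bounds and their relations.

### 2.1 Problem Definition.

An instance is a *hypergraph* $\mathcal F$, that is, a family of $m\ge 1$ non-empty subsets of a finite vertex set $V$. Its members are called *edges*. A *hitting set* is a set of vertices that meets every edge. If all edges have size two, then $\mathcal F$ is a *graph* and its hitting sets are its vertex covers.

The *degree* $\deg(v)$ counts the edges that contain $v$. Vertices of degree zero affect none of the bounds, so we discard them. We number the vertices $v_1,\dots,v_n$ so that their degrees satisfy $d_1\ge\dots\ge d_n\ge 1$. For an edge $F$, we write $\Delta(F)=\max_{v\in F}\deg(v)$. A *packing* is a possibly empty set of pairwise disjoint edges.

### 2.2 Lower Bounds.

The five bounds of [1] are as follows.

**max-degree bound.** This is $\mathrm{md}=\lceil m/d_1\rceil$.

**sum-degree bound.** The value $\mathrm{sd}$ is the least $s$ with $d_1+\dots+d_s\ge m$.

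**efficiency bound.** This is $\mathrm{eff}=\lceil e\rceil$, where $e=\sum_{F\in\mathcal F}1/\Delta(F)$.

**packing bound.** The value $\mathrm{pack}$ is the largest size of a packing.

**sum-over-packing bound.** Given a packing $P$, choose in each $F\in P$ a vertex of degree $\Delta(F)$, called its *representative*. Let $d'_1\ge d'_2\ge\cdots$ be the degrees in $\mathcal F\setminus P$ of the vertices that are not representatives. Let $k\ge0$ be least such that
$$\sum_{i=1}^k d'_i\ \ge\ |\mathcal F\setminus P|-\sum_{F\in P}(\Delta(F)-1).$$
The two terms $|P|$ on the right cancel, so this condition reads
$$\sum_{F\in P}\Delta(F)+\sum_{i=1}^k d'_i\ \ge\ m. \tag{2.1}$$
Such a $k$ exists, since the left side counts every edge at least once when all $d'_i$ are included. The bound $\mathrm{sop}$ is the maximum of $|P|+k$ over all packings and all choices of representatives.

We say that a bound $b$ *dominates* a bound $a$ if $a\le b$ on every instance, and that they are *incomparable* if dominance fails in both directions. Figure 1 displays the order we are going to establish.

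```
      eff        sop
         \      /   \
          \    /     \
            sd       pack
            |
            md
```

*Figure 1: A bound dominates exactly the bounds that can be reached from it by moving down along the lines.*

**Lemma 2.1.** *Every instance satisfies $\mathrm{md}\le\mathrm{sd}\le\mathrm{eff}$, $\ \mathrm{sd}\le\mathrm{sop}$, and $\mathrm{pack}\le\mathrm{sop}$.*

*Proof.* Let $s=\mathrm{sd}$. We get $\mathrm{md}\le s$ from $m\le s\cdot d_1$. We get $s\le\mathrm{sop}$ from $P=\emptyset$, and $\mathrm{pack}\le\mathrm{sop}$ from $k\ge0$.

For the efficiency bound, assign each edge $F$ to one of its vertices of degree $\Delta(F)$. If $v_i$ receives $a_i$ edges, then $0\le a_i\le d_i$, $\ \sum_i a_i=m$, and $\sum_i a_i/d_i=e$. Hence
$$e-\frac{m}{d_s}\;=\;\sum_{i=1}^n a_i\Big(\frac1{d_i}-\frac1{d_s}\Big)\;\ge\;\sum_{i<s}d_i\Big(\frac1{d_i}-\frac1{d_s}\Big)\;>\;s-1-\frac{m}{d_s}.$$
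The first inequality holds because the bracket is non-positive for $i<s$ and non-negative for $i\ge s$. The second holds because $\sum_{i<s}d_i<m$. Thus $e>s-1$, and so $\mathrm{eff}\ge s$. ∎

For the separations, let $A$ be the disjoint union of three triangles and two copies of the complete graph $K_5$. Let $B$ be the tree formed by four paths of length two that share one endpoint, the *center*.

**Lemma 2.2.** *The bounds satisfy*
$$\begin{aligned}
\mathrm{pack}<\mathrm{md}\le\mathrm{sd}\le\mathrm{sop}<\mathrm{eff}&\qquad\text{on }A,\\
\mathrm{md}<\mathrm{sd}\le\mathrm{eff}<\mathrm{pack}\le\mathrm{sop}&\qquad\text{on }B.
\end{aligned}$$

*Proof.* By Lemma 2.1, only the four strict inequalities need checking.

The graph $A$ has $9$ edges between vertices of degree two and $20$ edges between vertices of degree four. A packing has at most one edge in each triangle and at most two in each $K_5$. Therefore
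$$\mathrm{pack}\le 7,\qquad \mathrm{md}=\lceil 29/4\rceil=8,\qquad \mathrm{eff}=\lceil 9/2+20/4\rceil=10.$$

We claim that $\mathrm{sop}\le9$. Take any packing $P$ with any representatives. Add vertices untouched by $P$ to the representatives until one vertex is chosen in each triangle and three in each $K_5$. This is possible, since a triangle without a representative is untouched, and a $K_5$ with $j\le2$ representatives has $5-2j\ge3-j$ untouched vertices. The added vertices keep their full degree in $A\setminus P$. So for $k=9-|P|$, the left side of (2.1) is at least $3\cdot2+6\cdot4=30\ge 29$, which proves the claim.

The tree $B$ has eight edges, and its three largest degrees are $4,2,2$. The four edges at the center have $\Delta(F)=4$. The other four have $\Delta(F)=2$ and are pairwise disjoint. Therefore
$$\mathrm{md}=2,\qquad \mathrm{sd}=3,\qquad \mathrm{eff}=4/4+4/2=3,\qquad \mathrm{pack}\ge4. \qquad ∎$$

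Together, the lemmas give the full characterization.

**Theorem 2.3.** *The dominances between distinct bounds are exactly those of Figure 1:*

1. *The sum-degree, efficiency, and sum-over-packing bounds dominate the max-degree bound.*
2. *The efficiency and sum-over-packing bounds dominate the sum-degree bound.*
3. *The sum-over-packing bound dominates the packing bound.*

*In particular, $\mathrm{pack}$ is incomparable with each of $\mathrm{md}$, $\mathrm{sd}$, and $\mathrm{eff}$, and $\mathrm{eff}$ is incomparable with $\mathrm{sop}$. All of this remains true if only graphs are allowed as instances.*

*Proof.* The six listed dominances follow from Lemma 2.1. For each of the other fourteen ordered pairs, one of the two chains in Lemma 2.2 gives a strict inequality in the opposite direction. Explicitly:

- On $A$, the bound $\mathrm{pack}$ is smaller than the other four, and $\mathrm{eff}$ is larger than $\mathrm{sd}$ and $\mathrm{sop}$.
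- On $B$, the bound $\mathrm{md}$ is smaller than the other four, and both $\mathrm{sd}$ and $\mathrm{eff}$ are smaller than both $\mathrm{pack}$ and $\mathrm{sop}$.

Both instances are graphs. ∎

Using fixed instances does not limit the size of the gaps. On $t$ disjoint copies of $A$, the same counts give $\mathrm{pack}\le7t$, $\mathrm{md}=\lceil 29t/4\rceil$, $\mathrm{sop}\le9t$, and $\mathrm{eff}=\lceil 19t/2\rceil$. On $t$ disjoint copies of $B$, they give $\mathrm{md}=2t$, $\mathrm{sd}=\mathrm{eff}=3t$, and $\mathrm{pack}\ge4t$. So every separation holds with a gap linear in the instance size.

## 3 Conclusion

The hierarchy of Bläsius et al. [1] follows from one knapsack estimate and a count on two small graphs, with no parametrized construction and no classification of packings. The graphs also give slightly more than the original statement. They show that the hierarchy is unchanged for vertex cover, and they separate the max-degree bound from the sum-degree bound, which Lemmas 2.1 and 2.2 of [1] do not assert.
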